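# Compactness and convergence of a monotone projection algorithm with hyperbolic cuts in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bin Dehaish, Bakodah, Latif and Qin proposed a monotone projection algorithm in which computational errors turn the usual half-spaces into nonconvex sets bounded by hyperboloids. We determine when its forward–backward case converges, assuming that $A$ is inverse-strongly monotone, $B$ is maximal monotone and $A+B$ has a zero. On the whole space, it converges strongly for all starting points, admissible controls, summable errors and choices of nearest points if and only if $A$ is compact and $B^{-1}$ has compact resolvent. On a closed convex set, it does so for all $A$ and $B$ if and only if the set is locally compact. In infinite dimensions it fails for the equation $x=p$ on a nonempty open set of error sequences, even when every nearest point is unique. In particular, the published convergence theorem is false as stated.

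*Keywords:* Hilbert space, shrinking projection method, compact operator, monotone operator, nonconvex set.

*2020 MSC:* 47H05, 47J25, 65J15.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Its metric projection is $P_C$ and its normal cone operator is $N_C$. Recall that $C$ is locally compact exactly when its bounded subsets are relatively compact.

Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, that is, $\alpha>0$ and
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \forall x,y\in C.$$
Let $B$ be maximal monotone with $D(B)\subset C$, and put $J_r=(I+rB)^{-1}$. We assume that $\Omega=(A+B)^{-1}(0)$ is nonempty. For $0<r<2\alpha$, the mapping $I-rA$ is nonexpansive, $W_r=J_r(I-rA)$ has fixed point set $\Omega$, and
$$\|W_rx-W_ry\|^2\le\|x-y\|^2-r(2\alpha-r)\|Ax-Ay\|^2. \tag{1.1}$$
See [2] for the standard facts on monotone operators used below.

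A mapping is *compact* if it takes bounded sets to relatively compact sets. We call $B$ *compact* if $\{u_n\}$ has a convergent subsequence whenever $u_n\in Bx_n$ and both sequences are bounded. We have $r^{-1}(x-J_rx)\in BJ_rx$ for all $x$, and $(I-J_r)(x+ru)=ru$ for $u\in Bx$. Hence $B$ is compact if and only if $I-J_r$ is compact for one, or every, $r>0$. Note that $I-J_1$ is the resolvent of $B^{-1}$.

Bin Dehaish, Bakodah, Latif and Qin [4] studied an algorithm that also involves a bifunction $F$ and an asymptotically strict pseudocontraction $T$. For $F=0$ and $T=I$ it reads
$$\begin{cases}
x_1\in C_1=C,\\
z_n=J_{r_n}(x_n-r_nAx_n+e_n),\\
y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\
C_{n+1}=\{\lambda\in C_n:\|y_n-\lambda\|\le\|x_n-\lambda\|+\|e_n\|\},\\
x_{n+1}\text{ is a point of }C_{n+1}\text{ nearest to }x_1.
\end{cases}\tag{1.2}$$
The controls are *admissible* if $\alpha_n\in(0,1)$, $\sup\alpha_n<1$ and $0<\inf r_n\le\sup r_n<2\alpha$. A *run* is a sequence $\{x_n\}$ generated by some choice of nearest points. We say that (1.2) is *reliable* if, for all $x_1$, all admissible controls and all errors with $\sum\|e_n\|<\infty$, nearest points always exist and every run converges strongly to $P_\Omega x_1$.

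Corollary 2.2 of [4] asserts that (1.2) is always reliable. Its proof starts from the claim that $C_n$ is convex. Define the *cut*
$$K(x,y,\varepsilon)=\{\lambda\in H:\|y-\lambda\|\le\|x-\lambda\|+\varepsilon\}.$$
Squaring shows that, with $g=y-x$,
$$x+w\in K(x,y,\varepsilon)\iff \|g\|^2-\varepsilon^2\le2\langle g,w\rangle+2\varepsilon\|w\|. \tag{1.3}$$
If $0<\varepsilon<\|g\|$, the cut omits $x$ but contains $x\pm w$ for every sufficiently long $w\perp g$. So it is not convex when $\dim H\ge2$. Its boundary is one sheet of a hyperboloid.

The cuts are nevertheless valid. Put $\bar y_n=\alpha_nx_n+(1-\alpha_n)W_{r_n}x_n$. Since $\|y_n-\bar y_n\|\le\|e_n\|$,
$$\Omega\subset K(x_n,\bar y_n,0)\subset K(x_n,y_n,\|e_n\|). \tag{1.4}$$
Consequently $\Omega\subset C_n$ and $\|x_n-x_1\|\le d(x_1,\Omega)$.

The error-free method is due to Takahashi, Takeuchi and Kubota [10], who proved that it converges strongly to $P_\Omega x_1$ when $r_n$ is constant. Kimura [9] and Ibaraki and Saejung [7] allowed nonsummable errors in the projection step. Kim and Xu [8], and recently Uba [11], added a tolerance to the inequality between the *squared* distances. In Hilbert space, all these variants keep the sets convex, so their results do not apply to (1.2).

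This suggests a question that, to our knowledge, has not been considered: *for which operators, and on which sets, is (1.2) reliable?* We answer the first part for $C=H$ in Theorem 2.1, and the second part in Theorem 2.2. The obstruction is that the nearest points can fill a sphere of finite codimension. Finitely many half-spaces containing the center of such a sphere cannot remove it.

We shall use five lemmas.

**Lemma 1.1.** *If $C$ is locally compact or $C=H$, then nearest points exist at every step of (1.2).*

*Proof.* The sets $C_n$ are closed and nonempty, which settles the first case. Let $C=H$, and let $E$ be the span of the vectors $x_k-x_1$ and $y_k-x_1$, $k\le n$. We may assume that there is a unit vector $f\perp E$. For $\xi\in E$ and $v\perp E$, the points $x_1+\xi+v$ and $x_1+\xi+\|v\|f$ have the same distance to each $x_k$ and each $y_k$. Thus it suffices to minimize over the finite-dimensional space $x_1+E+\mathbb Rf$. ∎

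**Lemma 1.2.** *Let the controls be admissible and let $e_n\to0$. A run for which $\{y_n-x_n\}$ is relatively compact converges strongly to $P_\Omega x_1$.*

*Proof.* Put $g_n=y_n-x_n$. Any subsequence has a further subsequence along which $g_{n_i}\to g$ and $x_{n_i}$ converges weakly. Since $x_{n_{i+1}}\in C_{n_i+1}$, we may apply (1.3) with $w=x_{n_{i+1}}-x_{n_i}\rightharpoonup0$. This gives $g=0$. Hence $g_n\to0$ and $z_n-x_n\to0$.

Now
$$u_n:=r_n^{-1}(x_n-z_n+e_n)-Ax_n\in Bz_n \tag{1.5}$$
and $u_n+Ax_n\to0$. For fixed $r\in(0,2\alpha)$ we have $z_n=J_r(z_n+ru_n)$, so $x_n-W_rx_n\to0$. By demiclosedness, all weak cluster points of $\{x_n\}$ lie in $\Omega$. As $\|x_n-x_1\|\le d(x_1,\Omega)$, it follows that $x_n\rightharpoonup P_\Omega x_1$ and $\|x_n-x_1\|\to d(x_1,\Omega)$. So the convergence is strong. ∎

**Lemma 1.3.** *Let $x=x_1+Ru$ with $\|u\|=1$ and $R\ge0$. Let $0\le\varepsilon<\gamma$, $m=(\gamma-\varepsilon)/2$ and $K=K(x,x+\gamma u,\varepsilon)$.*

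(a) *$K$ contains the half-space $\{\lambda:\langle\lambda-x,u\rangle\ge m\}$. If $R\varepsilon\le\gamma m$, then $x+mu$ is a point of $K$ nearest to $x_1$.*

(b) *Suppose that $\gamma^2=\varepsilon^2+2\varepsilon\rho$ and $R\ge\rho\gamma/\varepsilon$, where $\varepsilon,\rho>0$. Then $x+\rho v\in K$ for every unit vector $v\perp u$. Moreover, $\|\lambda-x_1\|^2\ge R^2+\rho^2$ whenever $\lambda\in K$ and $\langle\lambda-x,u\rangle\ge0$.*

*Proof.* Write $\lambda=x+w$ and $h=\langle w,u\rangle$. Then $\|\lambda-x_1\|^2=R^2+2Rh+\|w\|^2$. By (1.3), $\lambda\in K$ means
$$\gamma h+\varepsilon\|w\|\ge(\gamma+\varepsilon)m.$$

(a) Since $h\le\|w\|$, we obtain the inclusion, and also $\|w\|\ge m$ on $K$. Hence, for $\lambda\in K$,
$$2Rh+\|w\|^2\ge2Rm-\frac{2R\varepsilon}{\gamma}(\|w\|-m)+\|w\|^2\ge2Rm+m^2+(\|w\|-m)^2.$$

(b) Here $(\gamma+\varepsilon)m=\varepsilon\rho$, which gives the first assertion. For $\lambda\in K$ with $h\ge0$,
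$$2Rh+\|w\|^2\ge2Rh+2\rho\|w\|-\rho^2\ge\rho^2+2h(R-\rho\gamma/\varepsilon)\ge\rho^2.\qquad∎$$

The next lemma shows that noncompactness anywhere can be detected on a large sphere about any center.

**Lemma 1.4.** *Let $W:H\to H$ be nonexpansive, and suppose that $G=I-W$ is not compact. Let $Q\subset H$ be bounded and $0<\tau<1$. Then there is $\rho>0$ with the following property. For every $x\in Q$ and every finite-dimensional subspace $E$, there is a unit vector $v\perp E$ such that*
$$x\in K(\xi,\xi-\tau G\xi,0),\qquad\text{where }\xi=x+\rho v.$$

*Proof.* The mapping $G$ is $\frac12$-inverse-strongly monotone. Choose a bounded sequence $\{q_n\}$ and $\eta>0$ with $\|Gq_n-Gq_m\|\ge\eta$ for $n\ne m$. After passing to a subsequence, we have $q_n\rightharpoonup q$, $\|Gq_n-Gq\|\ge\eta/2$ and $\|q_n-q\|\to\sigma>0$.

Given $E$, let $v_n$ be the normalized projection of $q_n-q$ onto $E^\perp$, for large $n$. Then $q_n-q-\sigma v_n\to0$ and $v_n\rightharpoonup0$, so
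$$\langle G(q+\sigma v_n),v_n\rangle=\sigma^{-1}\langle Gq_n-Gq,q_n-q\rangle+o(1)\ge\frac{\eta^2}{8\sigma}+o(1).$$
Thus there is a unit vector $v\perp E$ such that $q'=q+\sigma v$ satisfies $\langle Gq',v\rangle\ge\mu:=\eta^2/(16\sigma)$.

Let $M>0$ bound both $\|x-q\|$ on $Q$ and $\|G(\cdot)\|$ on the closed ball of radius $\sigma$ about $q$. Put
$$\rho=\sigma+\frac{3M^2}{\mu(1-\tau)},$$
which is independent of $x$ and $E$. Let $s=\|G\xi\|$. Since $\xi-q'=(\rho-\sigma)v+x-q$, inverse-strong monotonicity gives
$$\begin{aligned}
(\rho-\sigma)\langle G\xi,v\rangle&\ge(\rho-\sigma)\mu+\tfrac12\|G\xi-Gq'\|^2-M\|G\xi-Gq'\|\\
&\ge(\rho-\sigma)\mu+\tfrac12s^2-2Ms-M^2\ \ge\ \tfrac\tau2s^2.
\end{aligned}$$
Therefore $2\rho\langle G\xi,v\rangle\ge\tau\|G\xi\|^2$. By (1.3), this is the assertion. ∎

**Lemma 1.5** ([6]). *Let $B$ be maximal monotone with $D(B)=H$. Then there is a dense set of points $c$ such that $Bc$ is a singleton $\{c^*\}$ and $c_n^*\to c^*$ whenever $c_n\to c$ and $c_n^*\in Bc_n$.*

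## 2. Main results

**Theorem 2.1.** *Let $C=H$. Algorithm (1.2) is reliable if and only if $A$ and $B$ are both compact. More precisely:*

(a) *If $A$ and $B$ are compact, the controls are admissible and $e_n\to0$, then every run converges strongly to $P_\Omega x_1$.*

(b) *Suppose that $A$ or $B$ is not compact, and let $\delta>0$, $\tau\in(0,1)$ and $r\in(0,\alpha)$. Then there are a starting point, admissible controls, errors with $\sum\|e_n\|\le\delta$, a run, an index $N$ and $\rho>0$ such that*
$$(\alpha_n,r_n,e_n)=(1-\tau,r,0),\qquad x_n=x_N+\rho v_n,\qquad\forall n>N,$$
*where $\{v_n\}$ is orthonormal and $x_N\notin\Omega$. This run has no strongly convergent subsequence, and its weak limit is not a solution.*

*Proof.* (a) Runs exist by Lemma 1.1. The sequences $\{x_n\}$ and $\{z_n\}$ are bounded, and so is the sequence $\{u_n\}$ in (1.5). Hence $\{Ax_n\}$ and $\{u_n\}$ are relatively compact. Since
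$$y_n-x_n=(1-\alpha_n)\big(e_n-r_n(Ax_n+u_n)\big),$$
Lemma 1.2 applies.

(b) Put $W=W_r$ and $G=I-W$. Because $r<\alpha$, the mapping $rA$ is a strict contraction. So $I-rA$ is a bijection with Lipschitz inverse.

First, we show that $G$ is not compact. Suppose that it is. Every bounded sequence then has a subsequence $\{\xi_n\}$ along which $G\xi_n$ converges. Thus $\|\xi_n-\xi_m\|^2-\|W\xi_n-W\xi_m\|^2\to0$ as $m,n\to\infty$, and $\{A\xi_n\}$ is Cauchy by (1.1). Hence $A$ is compact. The identity $(I-J_r)(I-rA)=G-rA$ then shows that $B$ is compact too, a contradiction.

Next, we construct the beginning of the run.

**Claim.** *There are a bounded set $Q$ and $\beta>0$ with the following property. For each $\delta>0$ there is $\varepsilon_0>0$ such that, for each $R_0>0$, one can choose $x_1$, $N$, numbers $\alpha_k\in(0,1)$ for $k<N$, steps $r_k\in(0,\alpha)$ and errors $e_k$ for $k\le N$, and iterates $x_2,\dots,x_N$ for which:*

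1. *$C_N$ is an intersection of finitely many closed half-spaces, $x_N\in Q$, and $R:=\|x_N-x_1\|\ge R_0$;*
2. *$z_N=x_N+\theta u$, where $u=(x_N-x_1)/R$ and $\theta\ge\beta$;*
3. *$\|e_N\|\ge\varepsilon_0$ and $\sum_{k\le N}\|e_k\|\le\delta$.*

*Case 1: $D(B)=H$.* The set $\Omega$ is closed, and $\Omega\neq H$ because $G\ne0$. Choose $c\notin\Omega$ and $c^*$ as in Lemma 1.5, and solve
$$b-rAb=c+rc^*.$$
Then $Wb=c$. Also $b\ne c$, since otherwise $Ac+c^*=0$. Put $\beta=\|c-b\|$ and $d=(c-b)/\beta$, and let $Q$ be the closed unit ball about $b$. Given $\delta$, choose $\varepsilon_0>0$ such that
$$\|z-c\|\le3\varepsilon_0,\ z^*\in Bz\quad\Longrightarrow\quad\|z+rz^*-c-rc^*\|\le\delta/2. \tag{2.1}$$
Given $R_0$, fix $t\ge(R_0+1)/\beta$ and put $x_1=b+tGb=b-t\beta d$. Thus $b$ lies on Browder's approximating curve [5] issuing from $x_1$.

Consider the error-free run with $r_n=r$ and $\alpha_n=1-\kappa$, where $\kappa>0$ is small. Monotonicity of $G$ gives
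$$\|x_1-p\|^2\ge\|x_1-b\|^2+\|b-p\|^2>\|x_1-b\|^2,\qquad\forall p\in\Omega.$$
The run converges to $P_\Omega x_1$ by [10], so $b\notin C_n$ for large $n$. Let $N$ be the index with $b\in C_N\setminus C_{N+1}$. We use in turn $\|x_N-x_1\|\le\|b-x_1\|$, monotonicity, and the failure of (1.3) at $b$ to obtain
$$\|x_N-b\|^2\le2t\langle Gb,x_N-b\rangle\le2t\langle Gx_N,x_N-b\rangle<t\kappa\|Gx_N\|^2.$$
Since $\|x_N-b\|\le2t\beta$ and $G$ is $2$-Lipschitz, we have $\|Gx_N\|\le(1+4t)\beta$. Therefore $x_N\to b$ and $u\to d$ as $\kappa\to0$, where $N$ depends on $\kappa$. In particular, property 1 holds for small $\kappa$.

Keep the first $N-1$ steps and redefine step $N$. Put $z=x_N+(\beta+2\varepsilon_0)u$, choose $z^*\in Bz$, and set
$$r_N=r,\qquad e_N=z+rz^*-(x_N-rAx_N).$$
Then $z_N=z$, which is property 2. As $\kappa\to0$, we have $z\to c+2\varepsilon_0d$ and $Wx_N\to c$. So, for small $\kappa$, nonexpansiveness and (2.1) give
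$$\varepsilon_0\le\|z-Wx_N\|\le\|e_N\|\le\delta/2+\|x_N-b\|\le\delta.$$
This is property 3.

*Case 2: $D(B)\ne H$.* Take $x_0\notin D(B)$, and put $c_j=J_{1/j}x_0$ and $c_j^*=j(x_0-c_j)\in Bc_j$. The sequence $\{c_j\}$ is bounded. Also $\|c_j^*\|\to\infty$. Otherwise, along a subsequence, $c_j\to x_0$ and $c_j^*$ converges weakly, which forces $x_0\in D(B)$.

Put $s_j=1/\|c_j^*\|$ and, for large $j$, solve
$$b_j-s_jAb_j=c_j+s_jc_j^*.$$
Since $s_j\to0$, the sequence $\{b_j\}$ is bounded and $\ell_j:=\|b_j-c_j\|\to1$. Let $Q$ be a ball containing all the segments $[b_j,c_j]$. Take $\beta=1/2$ and $\varepsilon_0=\delta/4$.

We drop the index $j$, and write $u=(c-b)/\ell$ and $x(t)=c+t(b-c)$. At the point $x(t)$, the step size $t's$ and the error
$$e(t,t')=(t'-t)sc^*+s\big(t'Ax(t)-tAb\big)$$
produce the output $J_{t's}(c+t'sc^*)=c$. For fixed $t,t'>0$, we have $\|e(t,t')\|\to|t'-t|$ as $j\to\infty$. Moreover, $e(1,1)=0$.

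Fix $N\geq 3$ with $(4/3)^{N-2}\ge R_0+2$. Put $t_k=(4/3)^{N-1-k}$ and $x_1=x(t_1)$. For $k<N$, take
$$r_k=t_ks,\qquad e_k=e(t_k,t_k),\qquad1-\alpha_k=\frac12+\frac{\|e_k\|}{t_k\ell}.$$
If $x_k=x(t_k)$, then the $k$th cut has the form in Lemma 1.3, with $m=t_k\ell/4$ and $\varepsilon=\|e_k\|\to0$ as $j\to\infty$. For large $j$, Lemma 1.3(a) shows that $x(t_{k+1})$ is a nearest point of this cut and belongs to all earlier cuts. So we may take $x_{k+1}=x(t_{k+1})$.

Since $e_{N-1}=0$, the last of these cuts is the half-space $\{\lambda:\langle\lambda-x_N,u\rangle\ge0\}$. It is contained in the earlier cuts, and hence equals $C_N$. Finally, take
$$r_N=(3/4+\delta/2)s,\qquad e_N=e(3/4,\,3/4+\delta/2).$$
Then $z_N=c=x_N+\frac34\ell u$, and $\|e_N\|\to\delta/2$ as $j\to\infty$. For large $j$, the controls lie in the required intervals and properties 1–3 hold. The Claim is proved.

We now complete the run. Let $\rho$ be given by Lemma 1.4 for $Q$ and $\tau$. Decrease $\delta$ so that $\delta^2+2\rho\delta<\beta^2$, and apply the Claim with $R_0=\rho\beta/\varepsilon_0$. Put
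$$\varepsilon=\|e_N\|,\qquad\gamma=\sqrt{\varepsilon^2+2\varepsilon\rho}<\beta,\qquad\alpha_N=1-\gamma/\theta\in(0,1).$$
Then $y_N=x_N+\gamma u$ and $R\ge\rho\gamma/\varepsilon$. Since $C_N$ is convex, $\langle\lambda-x_N,u\rangle\ge0$ on $C_N$. Lemma 1.3(b) therefore gives
$$d(x_1,C_n)^2\ge R^2+\rho^2,\qquad\forall n>N. \tag{2.2}$$

For $n>N$, take $(\alpha_n,r_n,e_n)=(1-\tau,r,0)$. We construct increasing finite-dimensional subspaces $E_n$ containing $u$ such that
$$x_N+\rho v\in C_n\quad\text{for every unit vector }v\perp E_n. \tag{2.3}$$
Let $E_{N+1}$ be spanned by $u$ and the normals of the half-spaces defining $C_N$. Then (2.3) holds for $n=N+1$ by Lemma 1.3(b).

Given $E_n$, choose $v_n\perp E_n$ by Lemma 1.4 with $x=x_N$. By (2.2) and (2.3), $x_n=x_N+\rho v_n$ is a point of $C_n$ nearest to $x_1$. The next cut is $K(x_n,x_n-\tau Gx_n,0)$. It contains $x_N$, and it is invariant under translations orthogonal to $Gx_n$. Hence (2.3) holds for $n+1$ with
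$$E_{n+1}=E_n+\operatorname{span}\{v_n,Gx_n\}.$$

The vectors $v_n$ are orthonormal. The controls are admissible because they are eventually constant. Finally, $\gamma>\varepsilon$ implies $x_N\notin C_{N+1}$, so $x_N\notin\Omega$. ∎

The divergent run above uses a chosen starting point, finitely many chosen controls, and a choice among nearest points. The next theorem characterizes the admissible domains. It also shows that, for the equation $x=p$, failure needs none of these choices.

**Theorem 2.2.** *If $C$ is locally compact, then (1.2) is reliable for all $A$ and $B$, and summability of the errors may be weakened to $e_n\to0$.*

*If $C$ is not locally compact, then there is $p\in C$, arbitrary when $C=H$, such that (1.2) is not reliable for $Ax=x-p$ and $B=N_C$. More precisely, let $r_n=1$, $\alpha_n=1/2$ and $x_1\in C\setminus\{p\}$.*

(a) *For every $\delta>0$ there are $N$ and $\eta,\varepsilon,h\in(0,\delta)$ such that the conditions*
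$$\|e_n\|<\eta\quad(n<N),\qquad\varepsilon<\|e_N\|<2\varepsilon \tag{2.4}$$
*imply $\|x_n-p\|>2h$ for every $n>N$ for which $x_n$ exists. This holds for all later errors and all choices of nearest points.*

(b) *If $C=H$ and the vectors $p-x_1,e_1,e_2,\dots$ are linearly independent, then each $C_n$ has exactly one point nearest to $x_1$.*

*Proof.* Suppose that $C$ is locally compact. Since $\{x_n\}$ and $\{z_n\}$ are bounded sequences in $C$, the first assertion follows from Lemmas 1.1 and 1.2.

Otherwise, some sequence in $C$ converges weakly to a point $p\in C$ and has no strongly convergent subsequence. By convexity, there are $\sigma>0$ and unit vectors $v_j\rightharpoonup0$ with $p+\sigma v_j\in C$. When $C=H$, every $p$ has this property. Translate so that $p=0$. Then
$$\Omega=\{0\},\qquad z_n=P_Ce_n,\qquad\|z_n\|\le\|e_n\|,\qquad\bar y_n=x_n/2.$$

(a) Put $D=\|x_1\|$, $u=-x_1/D$ and $h_n=(3/4)^{n-1}D$. We first show that, for each fixed $n$,
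$$x_n\to-h_nu\quad\text{as }\max_{k<n}\|e_k\|\to0, \tag{2.5}$$
uniformly over the choices of nearest points.

This is clear for $n=1$. Assume it up to $n$, and let $e_n\to0$ as well. For the $k$th cut, $k\le n$, the right side of (1.3) minus its left side tends to $h_k(\langle\lambda,u\rangle+h_{k+1})$, uniformly for bounded $\lambda=x_k+w$. Hence each point $-su$ with $0<s<h_{n+1}$ eventually belongs to $C_{n+1}$. It follows that
$$\limsup\|x_{n+1}-x_1\|\le D-h_{n+1}\le\liminf\langle x_{n+1}-x_1,u\rangle,$$
which proves (2.5) for $n+1$.

Put $h=h_N$, $\varepsilon=h/1000$, $\rho=1000h$ and $b=-\frac78hu$. Choose $N$ so large that $h<\delta$,
$$\rho\le\Big(1-\frac{7h}{8D}\Big)\sigma\qquad\text{and}\qquad\Big(D-\frac78h\Big)^2+\rho^2<\Big(D-\frac45h\Big)^2. \tag{2.6}$$
By (2.5), we can choose $\eta\in(0,\delta)$ so that (2.4) implies $\|x_N+hu\|\le\varepsilon$ and $\|x_k\|>\frac76h$ for $k<N$.

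Consider the points $q_j=b+\rho v_j$. By convexity and (2.6), they belong to $C$, and
$$\|q_j-x_1\|<D-\tfrac45h\quad\text{for large }j. \tag{2.7}$$
If $\|x_k\|>\frac76h$, then $\langle b,x_k\rangle<\frac34\|x_k\|^2$. This says that $b$ is interior to the half-space $K(x_k,x_k/2,0)$. Since $q_j\rightharpoonup b$, (1.4) yields
$$\|x_k\|>\tfrac76h\quad\Longrightarrow\quad q_j\text{ lies in the }k\text{th cut for all large }j. \tag{2.8}$$

For the $N$th cut, $g=y_N-x_N$ satisfies $\|g-hu/2\|\le2\varepsilon$. In particular $\|g\|\le h$, while $\|b-x_N\|\le h/4$. Therefore
$$\liminf_j\big(2\langle g,q_j-x_N\rangle+2\|e_N\|\|q_j-x_N\|\big)\ge-\tfrac12h^2+2\varepsilon\rho>\|g\|^2.$$
By (1.3) and (2.8), we conclude that $q_j\in C_{N+1}$ for large $j$.

On the other hand, let $\lambda\in C_{N+1}$ with $\|\lambda\|\le2h$. Then $w=\lambda-x_N$ has norm at most $4h$, and (1.3) gives
$$\tfrac14h^2-2\varepsilon h\le h\langle u,w\rangle+32\varepsilon h.$$
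Thus $\langle u,\lambda\rangle\ge-\frac34h-35\varepsilon\ge-\frac45h$, and so
$$\|\lambda-x_1\|\ge D-\tfrac45h. \tag{2.9}$$

Suppose now that $n>N$ and $q_j\in C_n$ for large $j$. By (2.7) and (2.9), any nearest point $x_n$ satisfies $\|x_n\|>2h$. Then (2.8) gives $q_j\in C_{n+1}$ for large $j$. Induction proves (a).

(b) Put $L_n=\operatorname{span}\{x_1,e_1,\dots,e_{n-1}\}$. Assume inductively that, for $k\le n$, the nearest point $x_k$ is unique and belongs to $L_k$. Since $y_k=(x_k+e_k)/2$, we have $y_k\in L_n$ for $k<n$, while $y_n\in L_{n+1}\setminus L_n$.

We use the convexity obtained by treating the squared norm as an extra variable, a familiar device in quadratic optimization; see, for example, [3]. For $\lambda,\mu\in H$ and $0\le s\le1$, put
$$[\lambda,\mu]_s=(1-s)\lambda+s\mu+\sqrt{s(1-s)}\,\|\lambda-\mu\|f,$$
where $f$ is a unit vector orthogonal to $L_{n+1}$, $\lambda$ and $\mu$. Then
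$$\|[\lambda,\mu]_s-a\|^2=(1-s)\|\lambda-a\|^2+s\|\mu-a\|^2,\qquad\forall a\in L_{n+1}.$$
The functions $t\mapsto(\sqrt t+\|e_k\|)^2$ are concave. Hence each of the first $n$ cuts is closed under this operation.

If $x_n\in C_{n+1}$, then it remains the unique nearest point. Otherwise, Lemma 1.1 and the uniqueness of $x_n$ give $d(x_1,C_{n+1})>\|x_n-x_1\|$. Suppose that $\lambda\ne\mu$ are both nearest points of $C_{n+1}$. Then $\nu=[\lambda,\mu]_{1/2}$ is also one. Write $\nu=\xi+v$ with $\xi\in L_n$ and $v\perp L_n$. Let $y'\ne0$ be the component of $y_n$ orthogonal to $L_n$, and put
$$\nu'=\xi+\|v\|\,y'/\|y'\|.$$
Passing from $\nu$ to $\nu'$ preserves all distances to points of $L_n$. It strictly decreases the distance to $y_n$, since $\langle v,f\rangle\ne0$ and $y'\perp f$. Thus $\nu'$ is a nearest point of $C_{n+1}$ that satisfies the $n$th cut strictly. For small $s>0$, the point $[\nu',x_n]_s$ belongs to $C_{n+1}$ and is closer to $x_1$, a contradiction.

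So $x_{n+1}$ is unique. Reflection in $L_{n+1}$ preserves $C_{n+1}$ and fixes $x_1$. Hence $x_{n+1}\in L_{n+1}$, and the induction is complete. ∎

Conditions (2.4) define a nonempty open subset of $\ell^1(H)$. In infinite dimensions this subset contains sequences satisfying the hypothesis of (b). For these, $P_{C_n}x_1$ is well defined at every step, $\Omega$ is a singleton, and $x_n\not\to P_\Omega x_1$. This contradicts Theorem 2.1 and Corollaries 2.2 and 2.3 of [4], however ties are resolved. Random errors do not prevent the failure.

**Corollary 2.3.** *Let $C=H$ be separable and infinite-dimensional. Take $Ax=x-p$, $B=0$, $r_n=1$, $\alpha_n=1/2$ and $x_1\ne p$. Let $e_n=2^{-n}\xi_n$, where the $\xi_n$ are independent copies of a centered Gaussian vector with injective covariance. Almost surely, the errors are summable and all nearest points are unique. With positive probability, $\liminf\|x_n-p\|>0$.*

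*Proof.* The Gaussian law has finite first moment and full support, and it vanishes on finite-dimensional subspaces. So summability and the hypothesis of Theorem 2.2(b) hold almost surely, while (2.4) has positive probability. ∎

We next apply Theorem 2.1 to convex minimization.

**Corollary 2.4.** *Let $f:H\to\mathbb R$ be convex, with Lipschitz gradient and at least one minimizer. Take $C=H$, $A=\nabla f$ and $B=0$. Then (1.2) is reliable if and only if $f$ is weakly sequentially continuous. In particular, for a solvable least squares problem $f(x)=\frac12\|Sx-y\|^2$ with $S$ bounded and linear, (1.2) is reliable if and only if $S$ is compact.*

*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla f$. By [2, Theorem 18.15], $\nabla f$ is $1/L$-inverse-strongly monotone and
$$\langle\nabla f(\xi),\xi_n-\xi\rangle+\frac1{2L}\|\nabla f(\xi_n)-\nabla f(\xi)\|^2\le f(\xi_n)-f(\xi)\le\langle\nabla f(\xi_n),\xi_n-\xi\rangle.$$
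Taking $\xi_n\rightharpoonup\xi$, we see that $\nabla f$ is compact exactly when $f$ is weakly sequentially continuous. Finally, $S^*S$ is compact exactly when $S$ is. ∎

Several assumptions that usually help strong convergence rule out reliability.

**Corollary 2.5.** *Let $C=H$ be infinite-dimensional. Then (1.2) is not reliable if $A$ or $B$ is strongly monotone, if $D(B)$ is bounded, or if $B$ has compact resolvent.*

*Proof.* Let $\{v_n\}$ be orthonormal. If $A$ is strongly monotone, then $\{Av_n\}$ has no convergent subsequence. If $B$ is strongly monotone, then $J_1$ is a strict contraction. In this case, and also when $J_1$ is compact, $\{(I-J_1)v_n\}$ has no convergent subsequence. If $D(B)$ is bounded, the same is true of $\{(I-J_1)(Rv_n)\}$ for large $R$. Apply Theorem 2.1. ∎

Finally, we treat the equilibrium case of the algorithm in [4].

**Corollary 2.6.** *Let $F:H\times H\to\mathbb R$ satisfy conditions (A1)–(A4) of [4], with $EP(F)\ne\emptyset$, and let $T_s$ be its resolvent. In (1.2), take $C=H$ and $z_n=T_{s_n}(x_n+e_n)$, and call the steps admissible if $0<\inf s_n\le\sup s_n<\infty$. This algorithm is reliable, with $\Omega=EP(F)$, if and only if $I-T_1$ is compact.*

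*Proof.* By [1], there is a maximal monotone operator $B$ with $B^{-1}(0)=EP(F)$ and $T_s=(I+sB)^{-1}$ for all $s>0$. Apply Theorem 2.1 with $A=0$, which is $\alpha$-inverse-strongly monotone for every $\alpha>0$. ∎

Our convergence statements do not cover the algorithm of [4] with $T\ne I$, or with an equilibrium step and a forward–backward step together.
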